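\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{Optimal testing of a common invariant subspace in sparse and dense multilayer networks of fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for multilayer networks assume that the expected adjacency matrices of all layers have the same column space. We test this assumption for a fixed number of independent layers on $n$ nodes, each of fixed known rank. Suppose that each layer is well conditioned and that its edge probabilities are of a common order and bounded away from one. We construct a test whose statistic is asymptotically standard normal under the null hypothesis once the smallest average degree $d$ exceeds a sufficiently large constant. The test detects every squared subspace distance of larger order than $1/(d\sqrt n)$, and this rate is optimal. If $d\to\infty$, however slowly, the test attains the local minimax power, including the constant. The closest earlier test for general rank needs two layers with comparable degrees and $\sqrt n\ll d\ll n$. For rank one, a simpler version allows severe degree heterogeneity and is valid under weaker conditions than the weighted degree difference test of Yuan and Yao. It attains the local minimax power when the edge probabilities tend to zero.

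\medskip\noindent
\textbf{MSC2020 subject classifications:} 62G10; 62C20; 05C80.

\noindent
\textbf{Keywords and phrases:} multilayer graphs, common subspace, hypothesis test, minimax power.
\end{abstract}

\section{Introduction}

A network records which pairs of objects in a system interact. The same objects often interact in several ways, as when colleagues write papers together, have lunch together and follow each other online. Such data form a multilayer network, with one graph for each kind of interaction. The layers are typically sparse, and their densities can be very different.

A standard way to combine the layers is to assume that their expected adjacency matrices have a common invariant subspace \cite{Arroyo21}. This covers block models and mixed membership models in which the memberships are shared and the connection probabilities are not. Estimation and inference for the common subspace are studied in \cite{Arroyo21,ZT22,Ag26}, and \cite{PW21} groups layers according to their subspaces. Tests for equality of two probability matrices, such as \cite{JKLM24}, do not check the assumption, because layers with a common subspace may have very different edge probabilities.

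Yuan and Yao \cite{YY24} formulated the assumption as a null hypothesis for rank-one layers, with edge probabilities $\rho_lW_{l,i}W_{l,j}$ and $\|W_l\|_2=1$. Their Weighted Degree Difference Test (WDDT) has a normal null limit if $\|W_l\|_4\to0$ and $1\ll\rho_l\ll\|W_l\|_1$. When the entries of $W_l$ are of a common order, this means average degrees $1\ll d\ll\sqrt n$. They proved consistency against alternatives at a constant distance from the null. Yao \cite{Yao26} proposed an empirical likelihood test for the same model and studied its null distribution by Monte Carlo.

For general rank, the closest work is by Brahma, Agterberg and Chen \cite{BAC26}. They compare the empirical spectral projections of two networks whose average degrees have the same order $d=o(n)$. They prove a normal limit for $d\gg\log n$, but their estimates of its centering and scale, and hence their test, require $d\gg\sqrt n$. For fixed rank at least two and $d\gg\log n$, they also show that the squared distance between the subspaces must be at least of order $1/(d\sqrt n)$ to be detectable. Their test attains this rate when $d\gg\sqrt n$.

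In this paper we propose the Weighted Degree Correlation Test (WDCT), for a fixed number of layers and a fixed known rank. We prove three results.
\begin{enumerate}
\item For well-conditioned layers whose edge probabilities are of a common order within each layer and bounded away from one, the test is valid and rate optimal for all average degrees between a large constant and order $n$. The degrees of different layers may have different orders.
\item For rank one and $\|W_l\|_4\to0$, we replace $1\ll\rho_l\ll\|W_l\|_1$ by $1/\|W_l\|_1\ll\rho_l\le(1-c_0)\|W_l\|_1/\|W_l\|_\infty$, where $c_0>0$ is any constant. The test detects every squared distance of larger order than $1/\min_l\rho_l\|W_l\|_1$.
\item We find the exact asymptotic power and show that it is locally minimax. This holds in the first setting if the degrees diverge, and in the second if the edge probabilities tend to zero.
\end{enumerate}
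Unlike \cite{BAC26}, we do not let the rank grow. Our results are asymptotic, and we report no numerical experiments.

The test extends the idea in \cite{YY24} of comparing degree sequences, and it uses several other known ideas. Removing the diagonal from a quadratic statistic is standard in high-dimensional testing \cite{CQ10,CKT23}. Our weights are a form of split-sample instrumental variables \cite{AK95}. Inverse-variance weighting was used for efficient estimation of latent positions in \cite{XX23}. The lower bound follows Ingster's method \cite{IS03}, and it identifies the likelihood ratio by matching second moments, as in \cite{J95}.

Section \ref{main} defines the model and the test and states the results. The proofs are in Section \ref{proofs}.

\medskip\noindent
{\bf Notation:} Limits are taken as $n\to\infty$. We write $a_n\ll b_n$ for $a_n=o(b_n)$, and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. The symbols $O_P$ and $o_P$ have their usual meaning. Positive constants $c,C$ may change from line to line. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $\ell_q$ norm. The $i$th row of a matrix $M$, written as a column vector, is $M_i$. Further, $M_{\cS}$ and $M[\cS,\cS']$ denote the submatrices with rows in $\cS$ and, in the second case, columns in $\cS'$. The sum $\sum_{i\ne j\ne k}$ runs over triples of distinct indices. The standard normal distribution function is $\Phi$, and $t_\alpha=\Phi^{-1}(1-\alpha)$.

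\section{Main result}\label{main}

The rank $K\ge1$ and the number of layers $L\ge2$ are fixed. All other model parameters may depend on $n$.

\begin{Definition}[Multilayer graphs of rank $K$]
For $1\le l\le L$, let $W_l\in\mathbb R^{n\times K}$ have orthonormal columns, let $R_l$ be a symmetric invertible matrix with $\|R_l\|=1$, and let $\rho_l>0$. Assume that the off-diagonal entries of
\[P_l=\rho_lW_lR_lW_l^\top\]
lie in $[0,1]$. The adjacency matrices $A_1,\dots,A_L$ are symmetric with zero diagonal, and the entries $A_{l,ij}$, $i<j$, $1\le l\le L$, are independent Bernoulli variables with means $P_{l,ij}$.
\end{Definition}

The model of \cite{YY24} is the case $K=1$, $R_l=1$, $W_l\in[0,1]^n$. We test
\[H_0:\ W_1W_1^\top=\dots=W_LW_L^\top,\qquad H_1:\ W_lW_l^\top\ne W_mW_m^\top\ \text{ for some } l\neq m.\]
For $n\times K$ matrices with orthonormal columns, put
\[\dist^2(M,M')=K-\|M^\top M'\|_F^2=\|(I-M'M'^\top)M\|_F^2=\tfrac12\|MM^\top-M'M'^\top\|_F^2.\]
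This is the square of a metric on column spaces, and $\dist(M,M')\le\|M-M'\|_F$. Fix numbers $a_{lm}=a_{ml}\ge0$, $l\ne m$, whose positive entries form a connected graph on the layers. Let $\Lambda$ be its Laplacian, so that $\Lambda_{lm}=-a_{lm}$ for $l\neq m$ and $\Lambda_{ll}=\sum_{m\ne l}a_{lm}$. The departure from $H_0$ is measured by
\[\Delta=\sum_{l<m}a_{lm}\dist^2(W_l,W_m).\]
Taking $a_{lm}\equiv1$ compares all pairs. The star centered at layer 1 corresponds to the choice in \cite{YY24}. We also write
\[w_{l,i}=\|W_{l,i}\|,\qquad s_l=\rho_l\sum_iw_{l,i},\qquad s=\min_ls_l,\qquad v_{l,ij}=P_{l,ij}(1-P_{l,ij}).\]

We work under either of two conditions.
\begin{itemize}
\item[(C1)] $K=1$, $R_l=1$, $W_l\in[0,1]^n$, and for a constant $c_0>0$ and all $l$,
\[\|W_l\|_4\to0,\qquad \rho_l\|W_l\|_1\to\infty,\qquad \rho_l\|W_l\|_\infty\le(1-c_0)\|W_l\|_1.\]
\item[(C2)] For a constant $\kappa>1$ and all $l,i,j$,
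\[\|R_l^{-1}\|\le\kappa,\qquad \frac{\rho_l}{\kappa n}\le P_{l,ij}\le\min\Big\{\frac{\kappa\rho_l}{n},1-\frac1\kappa\Big\},\qquad \rho_l\ge\rho_0.\]
Here $\rho_0=\rho_0(K,\kappa)$ is a sufficiently large constant, chosen in Section \ref{secC2}.
\end{itemize}
The assumptions of \cite{YY24} imply (C1). The last inequality in (C1) also follows from $\|W_l\|_4\to0$ whenever the edge probabilities are bounded away from one, because $\rho_lW_{l,i}(1-W_{l,i}^2)=\sum_{j\ne i}P_{l,ij}W_{l,j}$. For fixed rank, the assumptions of \cite{BAC26} imply (C2). Under (C2), the expected degrees in layer $l$ are of order $\rho_l$, and $s_l\asymp\rho_l\sqrt n$.

The statistic is built from weights $z_{l,ij}\in\mathbb R^K$, symmetric bias corrections $\hat B_l\in\mathbb R^{K\times K}$ and estimates $\hat P_{l,ij}\in[0,1]$, all specified below. Let $Y_l$ be the $n\times K$ matrix of weighted degrees, and form the corrected Gram matrices:
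\[Y_{l,i}=\sum_{j\ne i}z_{l,ij}A_{l,ij},\qquad G_{lm}=Y_l^\top Y_m-\mathbf 1\{l=m\}\hat B_l.\]
The WDCT statistic is $T_n=\hat\Delta/\hat\sigma$, where
\begin{align*}
\hat\Delta&=\sum_{l<m}a_{lm}\big[K-\tr(G_{ll}^{-1}G_{lm}G_{mm}^{-1}G_{ml})\big],\\
\hat\sigma^2&=2\sum_{l,m}\Lambda_{lm}^2\sum_{i\ne j\ne k}A_{l,ij}(1-\hat P_{l,ij})A_{m,ik}(1-\hat P_{m,ik})\big(z_{l,ij}^\top G_{ll}^{-1}G_{lm}G_{mm}^{-1}z_{m,ik}\big)^2.
\end{align*}
We set $T_n=0$ if some quantity in its construction is undefined. Let $d_{l,i}=\sum_jA_{l,ij}$, $d_l=\sum_id_{l,i}$ and $q_l=\sum_id_{l,i}(d_{l,i}-1)$.

\medskip\noindent
{\bf Construction 1, used under (C1).} Take
\[z_{l,ij}=1,\qquad \hat B_l=d_l-(q_l/d_l)^2,\qquad \hat P_{l,ij}=\min\{1,d_{l,i}d_{l,j}/d_l\}.\]

\noindent
{\bf Construction 2, used under (C2).} Leading eigenvectors are those whose eigenvalues are largest in absolute value.
\begin{enumerate}
\item Draw $u$ uniformly from $(0,1)$ and put
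\[r_l=2^{\lfloor u+\log_2(d_l/n)\rfloor},\qquad \eta=\min\big\{\tfrac12,(\min_lr_l)^{-1/3}\big\},\qquad \delta_l=(\eta r_l)^{-1/2}.\]
Place each node in $\cS$ independently with probability $\eta$, and let $\cV$ be the set of other nodes. Place each pair within $\cV$ in $\Omega$ independently with probability $\eta$, and let $\cT$ be the set of other pairs within $\cV$. To \emph{trim} a subgraph of layer $l$ with $N$ nodes means to delete all edges at its $\lfloor\delta_l^3N\rfloor$ nodes of highest degree.
\item Trim the subgraph of layer $l$ induced on $\cS$. Let $F_l$ hold its $K$ leading eigenvectors, and put $X_l=A_l[\cV,\cS]F_l$.
\item Trim the graph on $\cV$ formed by the edges of layer $l$ in $\Omega$. Let $Z_l$ hold its $K$ leading eigenvectors, with the $\lfloor\delta_l|\cV|\rfloor$ longest rows set to zero. Let $\hat P_l$ be $\eta^{-1}$ times the best rank-$K$ approximation of its adjacency matrix, with entries truncated to $[0,1]$. Obtain $\hat v_{l,ij}$ by truncating the numbers $\hat P_{l,ij}(1-\hat P_{l,ij})$, $i\ne j\in\cV$, at their empirical $\delta_l$ and $1-\delta_l$ quantiles.
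\item Put $z_{l,ij}=0$ for $\{i,j\}\notin\cT$, so that these pairs drop out of all sums. For $\{i,j\}\in\cT$, put
\[z_{l,ij}=\Big(\sum_{k:\{i,k\}\in\cT}\frac{Z_{l,k}X_{l,k}^\top}{\hat v_{l,ik}}\Big)^{-1}\frac{Z_{l,j}}{\hat v_{l,ij}}.\]
Finally, let $\hat B_l=\sum_{i\ne j}z_{l,ij}z_{l,ij}^\top(A_{l,ij}-\hat P_{l,ij})^2$.
\end{enumerate}

Construction 2 is randomized and runs in polynomial time. It uses $K$, but not $\kappa$ or $\rho_l$. Given the split and $F_l$, the matrix $X_l$ is a noisy but unbiased copy of a basis of the subspace of layer $l$, restricted to $\cV$. The weights satisfy $\sum_jz_{l,ij}X_{l,j}^\top=I$ for every $i\in\cV$, and the noise in $X_l$ averages out in this sum. Errors in $Z_l$ and $\hat v_l$ therefore change the variance of $Y_l$ but hardly move the column space of its mean. For this reason the spectral estimates need not be consistent.

\begin{Theorem}\label{thm1}
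Assume (C1) or (C2), and use the corresponding construction. Then $c/s\le\hat\sigma\le C/s$ with probability tending to one, and the following hold.
\begin{itemize}
\item[(a)] If $s\Delta=O(1)$, then $(\hat\Delta-\Delta)/\hat\sigma$ converges in distribution to $N(0,1)$. In particular, $T_n$ converges in distribution to $N(0,1)$ under $H_0$.
\item[(b)] If $s\Delta\to\infty$, then $\hat\Delta/\Delta\to1$ and $T_n\to\infty$ in probability.
\end{itemize}
\end{Theorem}

The WDCT is the rule
\[\text{reject $H_0$ at level $\alpha$ if } T_n>t_\alpha.\]
By Theorem \ref{thm1}, its type I error tends to $\alpha$, and its power tends to one if $\Delta\gg1/s$.

To state the exact power, suppose that the edge probabilities are bounded away from one. Define the Fisher information for the row $W_{l,i}$ and its inverse by
\[\mathcal I_{l,i}=\rho_l^2\sum_{j\ne i}\frac{R_lW_{l,j}W_{l,j}^\top R_l}{v_{l,ij}},\qquad \Sigma^*_{l,i}=\mathcal I_{l,i}^{-1}.\]
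Under (C1), terms with $W_{l,j}=0$ are omitted, and $\Sigma^*_{l,i}=0$ if $W_{l,i}=0$. Under either condition,
\begin{equation}\label{orders}
v_{l,ij}\asymp P_{l,ij}\asymp\rho_lw_{l,i}w_{l,j}\quad(i\ne j),\qquad\text{all eigenvalues of }\Sigma^*_{l,i}\text{ are}\asymp w_{l,i}/s_l.
\end{equation}
Put
\begin{equation}\label{sigstar}
\sigma_*^2=2\sum_{l,m}\Lambda_{lm}^2\sum_i\tr\big(\Sigma^*_{l,i}W_l^\top W_m\Sigma^*_{m,i}W_m^\top W_l\big).
\end{equation}
All terms are nonnegative and $\Lambda_{ll}>0$, so \eqref{orders} gives $\sigma_*\asymp1/s$. The sharp results use the following conditions.
\begin{itemize}
\item[(C1+)] (C1) holds and $\max_{l,\,i\ne j}P_{l,ij}\to0$.
\item[(C2+)] (C2) holds and $\min_l\rho_l\to\infty$.
\end{itemize}

\begin{Theorem}\label{thm2}
Assume (C1+) or (C2+), and use the corresponding construction. Then $\hat\sigma/\sigma_*\to1$ in probability, and
\[\mathbb P(T_n>t_\alpha)=\Phi(\Delta/\sigma_*-t_\alpha)+o(1).\]
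\end{Theorem}

No test has a larger worst-case power near a given null model, even if it knows that model.

\begin{Theorem}\label{thm3}
Let $P=(P_1,\dots,P_L)$ satisfy $H_0$ and either (C1) or (C2), with edge probabilities bounded away from one. Fix $h>0$ and $\alpha\in(0,1)$. There are nonempty sets $\mathcal A_n$ of rank-$K$ models such that, uniformly over $P'\in\mathcal A_n$ and $l,i,j$,
\[P'_{l,ij}=(1+o(1))P_{l,ij},\qquad \Delta(P')=(h+o(1))\sigma_*(P),\]
and the following hold for every sequence of tests $\phi_n$ with $\limsup\E_P\phi_n\le\alpha$.
\begin{itemize}
\item[(a)] $\limsup_n\inf_{P'\in\mathcal A_n}\E_{P'}\phi_n\le\alpha+\sqrt{\alpha(e^{h^2}-1)}$.
\item[(b)] If $P$ satisfies (C1+) or (C2+), then
\[\limsup_n\inf_{P'\in\mathcal A_n}\E_{P'}\phi_n\le\Phi(h-t_\alpha),\]
and the power of the WDCT tends to $\Phi(h-t_\alpha)$ uniformly on $\mathcal A_n$.
\end{itemize}
\end{Theorem}

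Part (a) shows that the rate $1/s$ in Theorem \ref{thm1} is optimal. For two layers with $K\ge2$ and comparable degrees $\log n\ll d\ll n$, a lower bound of this order is Theorem 5 of \cite{BAC26}. Part (b) identifies the constant.

The next result shows that the WDDT itself cannot be used throughout (C1). It also shows that a lower bound on the degrees is needed in (C2). We do not determine the smallest admissible $\rho_0$.

\begin{Proposition}\label{prop}
(a) Assume $H_0$ and (C1), with $W_l=W$. If $\min_l\rho_l\gg\|W\|_1$, then the type I error of the WDDT of \cite{YY24} tends to one.

(b) Let $K=2$ and $\epsilon>0$. There is a constant $\rho>0$ with the following property. Consider the models that satisfy (C2) with $\kappa=3$, except that $\rho_l\ge\rho_0$ is replaced by $\rho/2\le\rho_l\le2\rho$. For large $n$, the maximal type I and type II errors of any test of $H_0$ against $\min_{l<m}\dist^2(W_l,W_m)\ge1/2$ in this class sum to at least $1-\epsilon$.
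\end{Proposition}

\begin{Example}
Let $K=1$ and $W_{l,i}\propto i^{\beta_l}$ with constants $\beta_l\ge0$, as in \cite{YY24}. The average degree is of order $\rho_l$, and $s_l\asymp\rho_l\sqrt n$. The null limit in \cite{YY24} requires $1\ll\rho_l\ll\sqrt n$. Theorem \ref{thm1} applies whenever $\rho_l\gg n^{-1/2}$ and the edge probabilities are bounded away from one. If also $\rho_l\ll n$ for all $l$, then under $H_0$,
\[\sigma_*^2=(2+o(1))\sum_{l,m}\frac{\Lambda_{lm}^2}{s_ls_m}.\]
For the star with unit weights, this agrees with the quantity $r_n^2$ of \cite{YY24}.
\end{Example}

\begin{Example}
Let $P_{l,ij}=\rho_l(1+\lambda_l\tau_i\tau_j)/n$, where $\tau_i=\pm1$, $\sum_i\tau_i=0$, and $0<|\lambda_l|<1$ are constants. This null model has $K=2$, $W_{l,i}=n^{-1/2}(1,\tau_i)^\top$ and $R_l=\operatorname{diag}(1,\lambda_l)$. If $1\ll\rho_l\ll n$ for all $l$, then (C2+) holds, and
\[n\rho_l\Sigma^*_{l,i}=\begin{pmatrix}1&\tau_i\\ \tau_i&\lambda_l^{-2}\end{pmatrix}+o(1),\qquad
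\sigma_*^2=\frac{2+o(1)}n\sum_{l,m}\Lambda_{lm}^2\frac{3+\lambda_l^{-2}\lambda_m^{-2}}{\rho_l\rho_m}.\]
For instance, one layer may have degree $\log\log n$ and another $n^{0.9}$.
\end{Example}

\section{Proof of main results}\label{proofs}

We first prove a limit theorem for nonrandom weights. We then verify its hypotheses for the two constructions, and finally prove the lower bounds. Write
\[\bar A_{l,ij}=A_{l,ij}-P_{l,ij}\quad(i\ne j),\qquad \mu_{l,i}=\sum_{j\ne i}P_{l,ij},\qquad \bar w=\max_{l,i}w_{l,i}.\]
We have $P_{l,ij}\le\rho_lw_{l,i}w_{l,j}$, $\sum_iw_{l,i}^2=K$, $\|P_l\|_F^2\le K\rho_l^2$ and $\rho_l\le\bar ws_l/K$. Hence
\begin{equation}\label{basic}
\mu_{l,i}\le\bar ws_l,\qquad \sum_i\mu_{l,i}\mu_{m,i}\le Ks_ls_m,\qquad \sum_{i\ne j}P_{l,ij}P_{m,ij}\le\bar w^2s_ls_m.
\end{equation}
For invertible matrices $\Gamma_l$, the statistics $\hat\Delta$ and $\hat\sigma$ do not change when $z_{l,ij}$ and $\hat B_l$ are replaced by $\Gamma_lz_{l,ij}$ and $\Gamma_l\hat B_l\Gamma_l^\top$. We call such a replacement a \emph{rescaling}.

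\subsection{A limit theorem for nonrandom weights}

For nonrandom weights, put $M_l=\E Y_l$ and $\Sigma_{l,i}=\sum_{j\neq i}v_{l,ij}z_{l,ij}z_{l,ij}^\top$. Define $\sigma^2$ by \eqref{sigstar} with $M_l,\Sigma_{l,i}$ in place of $W_l,\Sigma^*_{l,i}$.

\begin{Lemma}\label{key}
Suppose that the weights are nonrandom, $\bar w\to0$, $s\to\infty$, and for all $l,m$:
\begin{itemize}
\item[(i)] $M_l^\top M_l=I$, $\max_{i,j}\|z_{l,ij}\|\le C/s_l$ and $\sum_i\tr(\Sigma_{l,i}^2)\ge c/s_l^2$;
\item[(ii)] $\hat B_l=\sum_{i\ne j}z_{l,ij}z_{l,ij}^\top\bar A_{l,ij}^2+o_P(1/s_l)$;
\item[(iii)] $\sum_{i\ne j\ne k}A_{l,ij}A_{m,ik}|\hat P_{l,ij}-P_{l,ij}|\,\mathbf 1\{z_{l,ij}\ne0,z_{m,ik}\ne0\}=o_P(s_ls_m)$;
\item[(iv)] $\sum_{l<m}a_{lm}\dist^2(M_l,M_m)=\Delta+o(\Delta+1/s)$.
\end{itemize}
Then $\sigma\asymp1/s$, $\hat\sigma/\sigma\to1$ in probability, and statements (a) and (b) of Theorem \ref{thm1} hold.
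\end{Lemma}

The proof uses the following special case of Proposition 3.2 of de Jong \cite{dJ87}.

\begin{Proposition}[\cite{dJ87}]\label{dejong}
For each $n$, let $\xi_e$ be finitely many independent centered variables with finite fourth moments. Let $Q_{ef}=c_{ef}\xi_e\xi_f$ with $c_{ef}=c_{fe}$, and let $Q=\sum_{e\ne f}Q_{ef}$. Suppose that the sums
\[\sum\E Q_{ef}^4,\qquad \sum\E Q_{ef}^2Q_{ef'}^2,\qquad \sum\E Q_{ef}Q_{fe'}Q_{e'f'}Q_{f'e},\]
taken over distinct indices, are $o(\Var(Q)^2)$. Then $Q/\sqrt{\Var Q}$ converges in distribution to $N(0,1)$.
\end{Proposition}

\noindent{\bf Proof of Lemma \ref{key}.}
Since $\|\Sigma_{l,i}\|\le C\mu_{l,i}/s_l^2$, \eqref{basic} gives $\sigma\le C/s$. The terms with $l=m$ and (i) give $\sigma\ge c/s$.

\emph{Expansion of $\hat\Delta$.} Put
\[E_l=Y_l-M_l,\qquad N_{lm}=E_l^\top E_m-\mathbf 1\{l=m\}\sum_{i\ne j}z_{l,ij}z_{l,ij}^\top\bar A_{l,ij}^2.\]
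By (ii),
\[G_{lm}=M_l^\top M_m+M_l^\top E_m+E_l^\top M_m+N_{lm}+o_P(1/s).\]
For nonrandom $D\in\mathbb R^{n\times K}$ we have $D^\top E_l=\sum_{i\ne j}D_iz_{l,ij}^\top\bar A_{l,ij}$. The matrix $N_{lm}$ is a sum of terms $z_{l,ij}z_{m,ik}^\top\bar A_{l,ij}\bar A_{m,ik}$ in which the two centered variables are independent. In both sums, each monomial occurs at most twice and different monomials are uncorrelated. By (i) and \eqref{basic},
\begin{equation}\label{moments}
\E\|D^\top E_l\|_F^2\le\frac{C\bar w}{s}\|D\|_F^2,\qquad \E\|N_{lm}\|_F^2\le\frac{C\sum_i\mu_{l,i}\mu_{m,i}}{s_l^2s_m^2}\le\frac C{s^2}.
\end{equation}
In particular, $G_{lm}=M_l^\top M_m+o_P(1)$.

Fix $l\ne m$ and put $J=M_m^\top M_l$, $D=M_l-M_mJ$ and $E=E_l-E_mJ$. Then $M_m^\top D=0$ and $\|D\|_F=\dist(M_l,M_m)$. Let $N^{(l,m)}=N_{ll}-N_{lm}J-J^\top N_{ml}+J^\top N_{mm}J$. By \eqref{moments},
\begin{align*}
G'&:=G_{ll}-G_{lm}J-J^\top G_{ml}+J^\top G_{mm}J\\
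&\phantom{:}=D^\top D+D^\top E+E^\top D+N^{(l,m)}+o_P(1/s),\\
G''&:=G_{ml}-G_{mm}J=M_m^\top E+E_m^\top D+O_P(1/s)=o_P(s^{-1/2}).
\end{align*}
Also $D^\top E=o_P(\|D\|_F/\sqrt s)=o_P(\|D\|_F^2+1/s)$. Multiplying out gives the identity
\[G_{ll}-G_{lm}G_{mm}^{-1}G_{ml}=G'-G''^\top G_{mm}^{-1}G''.\]
Multiply it by $G_{ll}^{-1}=I+o_P(1)$ and take traces to obtain
\begin{equation}\label{pair}
K-\tr(G_{ll}^{-1}G_{lm}G_{mm}^{-1}G_{ml})=\|D\|_F^2+\tr N^{(l,m)}+o_P(\|D\|_F^2+1/s).
\end{equation}
By (iv) and \eqref{moments}, this proves that $\hat\Delta/\Delta\to1$ in probability if $s\Delta\to\infty$.

\emph{The normal limit.} Let $s\Delta=O(1)$. By (iv) and the connectedness of $(a_{lm})$, all distances $\dist(M_l,M_m)$ tend to zero. After an orthogonal rescaling, which leaves $\sigma$ unchanged, we have $M_l^\top M_m\to I$ for all $l,m$. Then \eqref{pair} gives
\[\hat\Delta=\Delta+Q+o_P(1/s),\qquad Q=\sum_{l,m}\Lambda_{lm}\tr N_{lm}.\]
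Index the independent entries by $e=(l,\{i,j\})$ and write $p_e=P_{l,ij}$. Then $Q=\sum_{e\ne f}c_{ef}\bar A_e\bar A_f$, where for $f=(m,\{i,k\})$ with $k\neq j$,
\[c_{ef}=\Lambda_{lm}z_{l,ij}^\top z_{m,ik}.\]
If $e$ and $f$ are the same pair in different layers, $c_{ef}$ is the sum of two such terms, one for each endpoint. All other coefficients vanish. By the last bound in \eqref{basic}, coinciding pairs contribute $o(s^{-2})$ both to $\Var Q$ and to $\sigma^2$. Therefore
\[\Var Q=2\sum_{l,m}\Lambda_{lm}^2\sum_{i\ne j\ne k}v_{l,ij}v_{m,ik}(z_{l,ij}^\top z_{m,ik})^2+o(s^{-2})=\sigma^2+o(s^{-2}).\]
Again by \eqref{basic},
\[b_1:=\max_{e,f}|c_{ef}|\le\frac C{s^2},\qquad b_2:=\max_e\sum_f|c_{ef}|p_f\le\frac{C\bar w}s,\qquad b_3:=\sum_{e,f}c_{ef}^2p_ep_f\le\frac C{s^2}.\]
Since $\E\bar A_e^4\le\E\bar A_e^2\le p_e$, the first two sums in Proposition \ref{dejong} are at most $b_1^2b_3$ and $b_1b_2b_3$. The third is bounded in absolute value by the trace of the fourth power of the matrix $(|c_{ef}|\sqrt{p_ep_f})$. This matrix has squared Frobenius norm $b_3$. Its operator norm is at most $b_2$, by Schur's test with the vector $(\sqrt{p_e})$. So the third sum is at most $b_2^2b_3$ in absolute value. All three bounds are $o(s^{-4})$, and $Q/\sigma$ converges in distribution to $N(0,1)$.

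\emph{The variance estimator.} Now let $\Delta$ be arbitrary. For bounded nonrandom $b_{ijk}$, write $A=P+\bar A$ and treat the linear and quadratic parts separately. This gives
\begin{equation}\label{wedge}
\Var\Big(\sum_{i\ne j\ne k}b_{ijk}A_{l,ij}A_{m,ik}\Big)\le C\sum_i\mu_{l,i}\mu_{m,i}(1+\mu_{l,i}+\mu_{m,i})=o(s_l^2s_m^2).
\end{equation}
In $\hat\sigma^2$, replace $G_{ll}^{-1}G_{lm}G_{mm}^{-1}$ by $M_l^\top M_m$ and $\hat P$ by $P$. The change is $o_P(s^{-2})$, by (i), (iii) and $\sum_{i\ne j\ne k}A_{l,ij}A_{m,ik}=O_P(s_ls_m)$. The resulting variable has mean $\sigma^2+o(s^{-2})$ by \eqref{basic}, and variance $o(s^{-4})$ by \eqref{wedge}. Hence $\hat\sigma/\sigma\to1$ in probability, and the lemma follows from Slutsky's theorem. \qed

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2} under (C1)}\label{secC1}

We have $\bar w\le\max_l\|W_l\|_4\to0$ and $s\to\infty$. Fix a layer $l$ and drop its index, except on $s_l$. Put $\nu=\|W\|_1$ and $\omega=\|W\|_\infty$. Then
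\[s_l=\rho\nu,\qquad \omega\nu\ge1,\qquad \rho\omega\le(1-c_0)\nu,\qquad \mu_i=s_lW_i-\rho W_i^2.\]
It follows that $\|\mu/s_l-W\|^2\le\omega^2/\nu^2\le\omega/s_l$. Rescale the weights to $z_{ij}=1/\|\mu\|=(1+o(1))/s_l$. Then $\|M\|=1$ and $\|M-W\|=o(s^{-1/2})$, and the triangle inequality gives (iv). Moreover,
\[\sum_{j\ne i}v_{ij}\ge s_lW_i\Big(1-\frac\omega\nu-\frac{\rho\omega}\nu\Big)\ge(c_0-o(1))s_lW_i,\]
which gives (i).

For (ii), we compute
\[\E d=\rho(\nu^2-1),\qquad \E q=\rho^2\big(\nu^2-1-2\nu\|W\|_3^3+2\|W\|_4^4\big).\]
Also $\Var d\le2s_l\nu$, and $\Var q\le C(s_l^2+\omega s_l^3)$ by the inequality in \eqref{wedge}. Since $\|W\|_3^3\le\omega$ and $1/\nu\le\omega$,
\begin{equation}\label{qd}
\frac q{s_l^2}=1+O_P(\epsilon_n),\qquad \frac d{s_l\nu}=1+O_P(\epsilon_n),\qquad \epsilon_n=\omega^2+\frac1{s_l}+\sqrt{\frac\omega{s_l}}.
\end{equation}
As $\sum_{i\ne j}P_{ij}^2=\rho^2(1+O(\omega^2))$, we get $(q/d)^2=\sum_{i\ne j}P_{ij}^2+O_P(\rho^2\epsilon_n)$. The error is $o_P(s_l)$, because
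\[\frac{\rho^2\epsilon_n}{s_l}=\frac{\rho\omega^2}\nu+\frac1{\nu^2}+\sqrt{\frac{\rho\omega}{\nu^3}}\le3\omega.\]
Next,
\[\sum_{i\ne j}\bar A_{ij}^2=d-\sum_{i\ne j}P_{ij}^2-2\sum_{i\ne j}P_{ij}\bar A_{ij},\]
and the last sum is $O_P(\rho)=o_P(s_l)$. Thus $d-(q/d)^2=\sum_{i\ne j}\bar A_{ij}^2+o_P(s_l)$. Division by $\|\mu\|^2$ gives (ii).

For (iii), condition on $A_{l,ij}=A_{m,ik}=1$. This amounts to changing each of $d_i$, $d_j$ and $d$ by at most four. So, uniformly in $i,j,k$, we have $d_i=\mu_i+O_P(1+\sqrt{\mu_i})$, likewise for $d_j$, and $d=s_l\nu(1+o_P(1))$. Moreover,
\[\frac{\mu_i\mu_j}{s_l\nu}=(1+o(1))P_{ij},\qquad \frac{\mu_i}{s_l\nu}\le\omega^2,\qquad \frac{\mu_i\sqrt{\mu_j}}{s_l\nu}\le\omega\sqrt{P_{ij}}.\]
Hence $\hat P_{ij}-P_{ij}\to0$ in conditional probability, uniformly. This difference is bounded, so its conditional mean absolute value tends to zero uniformly. With \eqref{basic}, this proves (iii). Lemma \ref{key} now gives Theorem \ref{thm1}.

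Under (C1+), both $\Sigma_{l,i}$ and $\Sigma^*_{l,i}$ equal $(1+o(1))W_{l,i}/s_l$, uniformly in $i$. Therefore $\sigma/\sigma_*\to1$. The power formula in Theorem \ref{thm2} follows from Theorem \ref{thm1} by passing to subsequences along which $\Delta/\sigma_*$ converges in $[0,\infty]$. \qed

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2} under (C2)}\label{secC2}

We need the following case of Theorem 1.1 of Le, Levina and Vershynin \cite{LLV17}.

\begin{Proposition}[\cite{LLV17}]\label{llv}
Let $A$ be the adjacency matrix of a graph on $N$ nodes with independent edges of probabilities $p_{ij}$, and let $d=N\max p_{ij}$. With probability at least $1-1/N$, the following holds. If $A'$ is obtained by deleting the edges at any set of at most $10N/d$ nodes, and $A'$ has maximal degree $d'$, then $\|A'-\E A\|\le C(\sqrt d+\sqrt{d'})$ for an absolute constant $C$.
\end{Proposition}

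In this subsection, $c$ and $C$ depend only on $K$ and $\kappa$. The $i$th row of $P_l$ has norm $\rho_l\|R_lW_{l,i}\|\le\kappa\rho_l/\sqrt n$, and $P_{l,ii}\le\rho_lw_{l,i}^2$. Hence $w_{l,i}\asymp n^{-1/2}$ and $s_l\asymp\rho_l\sqrt n$. Also $\rho_l\le n$.

The random rounding in $r_l$, a device also used in \cite{ILPS22}, removes the dependence of the split on the data. Indeed, $d_l/\E d_l\to1$ in probability, and the fractional part of $u+\log_2(\E d_l/n)$ is uniform. So, with probability tending to one, $r_l$ is unchanged if $d_l$ is replaced by $\E d_l$. We make this replacement and condition on $u$. Then $r_l\asymp\rho_l$ is nonrandom, and for large $\rho_0$,
\begin{equation}\label{tuning}
\eta\ge cn^{-1/3},\qquad \delta_l\asymp(\eta\rho_l)^{-1/2},\qquad \delta_l\le\eta\le C(\min_m\rho_m)^{-1/3}\le C\rho_0^{-1/3}.
\end{equation}
We choose $\rho_0$ so large that $\delta_l$ is below the finitely many small constants required in what follows.

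Let $\mathcal F$ be generated by $\cS$, $\Omega$ and all $A_{l,ij}$ with $\{i,j\}\notin\cT$. The weights and the $\hat P_l$ are $\mathcal F$-measurable. Given $\mathcal F$, the statistic depends only on the entries in $\cT$, which keep their original joint law. We show that (i)--(iv) hold conditionally, with nonrandom constants and rates, on events in $\mathcal F$ of probability tending to one. Lemma \ref{key} then applies along every sequence of outcomes in these events, and hence uniformly on them. Its conclusions therefore hold unconditionally. The bounds below are meant on such events.

\emph{Step 1: the node split.} By Chebyshev's inequality and $\eta n\to\infty$,
\[|\cS|=(1+o(1))\eta n,\qquad W_{l,\cS}^\top W_{l,\cS}=\eta(I+o(1)),\qquad W_{l,\cV}^\top W_{l,\cV}=(1-\eta)I+o(1).\]
Let $U_l=W_{l,\cV}(W_{l,\cV}^\top W_{l,\cV})^{-1/2}$, extended by zero rows on $\cS$ when needed. Its columns are orthonormal, $\|U_{l,i}\|\le C/\sqrt n$, and
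\[P_l[\cV,\cV]=\rho_lU_l\tilde R_lU_l^\top,\qquad \tilde R_l=(1-\eta)R_l+o(1).\]

Fix $l\ne m$ and put $D=W_l-W_mW_m^\top W_l$ and $x=\|D\|_F^2=\dist^2(W_l,W_m)$. Then
\[\dist^2(U_l,U_m)=\frac{1+o(1)}{1-\eta}\big(\|D_{\cV}\|_F^2-\|U_m^\top D_{\cV}\|_F^2\big).\]
The matrix $W_{m,\cV}^\top D_{\cV}$ has mean $(1-\eta)W_m^\top D=0$ and second moment at most $Cx/n$. Since $\|D_i\|^2\le\min\{x,C/n\}$, the variable $\|D_{\cV}\|_F^2$ has mean $(1-\eta)x$ and variance at most $\eta x\min\{x,C/n\}$. If every $\rho_k$ is at least $n^{1/4}$, then $\eta\le Cn^{-1/12}$. Otherwise $1/n\le Cn^{-1/4}/s$. In both cases the variance is at most $Cn^{-1/12}(x+1/s)^2$. Consequently,
\begin{equation}\label{retain}
\sum_{l<m}a_{lm}\dist^2(U_l,U_m)=\Delta+o(\Delta+1/s).
\end{equation}
From now on we fix $l$ and drop its index where possible.

\emph{Step 2: the spectral estimates.} Given $\cS$, the two graphs to be trimmed have independent edges, with probabilities $P[\cS,\cS]$ and $\eta P[\cV,\cV]$ respectively. In the notation of Proposition \ref{llv}, both have $N\to\infty$ and $d\asymp\eta\rho\asymp\delta^{-2}$. In particular, $2e^{-d/3}\le\delta^3\le10/d$.

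The number of nodes of degree above $2d$ has mean at most $Ne^{-d/3}$, by Chernoff's bound. One edge changes this number by at most two, so its variance is at most $2Nd$ by the Efron--Stein inequality. It therefore exceeds $\delta^3N$ with probability at most
\[\min\{\delta^{-3}e^{-d/3},\ 8d\delta^{-6}/N\}.\]
This tends to zero: use the first term if $d\ge\log N$ and the second otherwise. So the trimmed graphs have maximal degree at most $2d$. By Proposition \ref{llv}, their adjacency matrices are within $C\sqrt{\eta\rho}$ of $P[\cS,\cS]$ and $\eta P[\cV,\cV]$ in operator norm. Here the missing diagonals contribute at most one.

Both of these rank-$K$ matrices have nonzero singular values of order $\eta\rho$. By the Davis--Kahan theorem, the leading eigenspaces are within distance $C\delta$ of their targets. In particular, all singular values of $W_{\cS}^\top F$ are of order $\sqrt\eta$. Right multiplication of $Z$ by an orthogonal matrix does not change the weights. So we may assume that $\|Z-U\|_F\le C\delta$ before rows are set to zero. At most $C\delta^2n\le\delta|\cV|$ rows of this $Z$ differ from those of $U$ by more than $n^{-1/2}$. After the longest rows are set to zero, we therefore have
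\begin{equation}\label{Z}
\max_j\|Z_j\|\le C/\sqrt n,\qquad \|Z-U\|_F^2\le C\delta.
\end{equation}

The best rank-$K$ approximation differs from $\eta P[\cV,\cV]$ by a matrix of rank at most $2K$ and norm at most $C\sqrt{\eta\rho}$. Truncation to $[0,1]$ does not increase the entrywise errors. Hence
\begin{equation}\label{Phat}
\|\hat P-P[\cV,\cV]\|_F^2\le C\rho/\eta\le C\min\{\rho^2\delta^2,\ n^{-1/6}s_l\}.
\end{equation}
Since $v_{ij}\asymp\rho/n$, the fraction of pairs with $|\hat P_{ij}(1-\hat P_{ij})-v_{ij}|>v_{ij}/2$ is at most $C\delta^2<\delta$. Both truncation quantiles are thus of order $\rho/n$, and so is every $\hat v_{ij}$. Put
\[g_{ij}=\frac{\rho\,\mathbf 1\{\{i,j\}\in\cT\}}{n\hat v_{ij}},\qquad g^*_{ij}=\frac\rho{nv_{ij}}.\]
Then $g^*_{ij}\asymp1$, and $g_{ij}\asymp1$ on $\cT$. The truncation affects a fraction at most $2\delta$ of the pairs, and $|\Omega|\le\eta n^2$. By \eqref{Phat} and $\delta\le\eta$,
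\begin{equation}\label{g}
n^{-2}\sum_{i\ne j\in\cV}(g_{ij}-g^*_{ij})^2\le C\eta.
\end{equation}

\emph{Step 3: the weights.} Hoeffding's inequality and a union bound give $\sum_{j:\{i,j\}\in\cT}U_jU_j^\top\succeq I/3$ for all $i\in\cV$. Define
\[H_i=\sum_{j\in\cV\setminus\{i\}}g_{ij}Z_jU_j^\top,\qquad \tilde H_i=\sum_{j\in\cV\setminus\{i\}}\frac{g_{ij}^2}{g^*_{ij}}Z_jZ_j^\top.\]
By \eqref{Z}, replacing $Z$ by $U$ changes these matrices by at most $C\sqrt\delta$. So all their singular values lie in $[c,C]$.

Write $X=(U+\Xi)\Gamma$, where
\[\Gamma=\rho(W_{\cV}^\top W_{\cV})^{1/2}RW_{\cS}^\top F,\qquad \Xi=\bar A[\cV,\cS]F\Gamma^{-1},\qquad \|\Gamma^{-1}\|\le\frac C{\rho\sqrt\eta}.\]
Then $z_{ij}=\Gamma^{-1}(H_i+\Psi_i)^{-1}g_{ij}Z_j$, with
\[\Psi_i=\sum_{j\in\cV\setminus\{i\}}\sum_{k\in\cS}g_{ij}\bar A_{jk}Z_jF_k^\top\Gamma^{-1}.\]
Given $\cS$, the block $A[\cV,\cS]$ is independent of $F$, $Z$ and $g$. Conditionally on these, each entry of $\Psi_i$ is a sum of independent centered variables. They are bounded by $C/\sqrt{n\eta\rho}$, and their total variance is at most $C/(n\eta\rho)$. Bernstein's inequality, a union bound and \eqref{tuning} give
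\begin{equation}\label{Psi}
\max_{i\in\cV}\|\Psi_i\|^2\le\frac{C\log^2n}{n\eta\rho}\le\frac{Cn^{-1/6}\log^2n}{s_l}.
\end{equation}

Rescale the weights to $z_{ij}=(\rho\tilde R)^{-1}(H_i+\Psi_i)^{-1}g_{ij}Z_j$. Then $\|z_{ij}\|\le C/s_l$. For $i\in\cV$, the conditional mean and covariance of $Y_i$ satisfy
\begin{align}
M_i&=\tilde R^{-1}(H_i+\Psi_i)^{-1}H_i\tilde RU_i,\label{Mi}\\
n\rho\,\Sigma_i&=\tilde R^{-1}(H_i+\Psi_i)^{-1}\tilde H_i(H_i+\Psi_i)^{-\top}\tilde R^{-1}\succeq cI.\label{Si}
\end{align}
By \eqref{Psi} and \eqref{Mi}, $\|M-U\|_F^2=o(1/s_l)$. A further rescaling by $(M^\top M)^{-1/2}=I+o(s_l^{-1/2})$ makes the columns of $M$ orthonormal and preserves these bounds. This proves (i). The triangle inequality and \eqref{retain} give (iv).

\emph{Step 4: conditions (ii) and (iii).} We have
\[\hat B-\sum_{i\ne j}z_{ij}z_{ij}^\top\bar A_{ij}^2=\sum_{i\ne j}z_{ij}z_{ij}^\top\big[(P_{ij}-\hat P_{ij})^2+2\bar A_{ij}(P_{ij}-\hat P_{ij})\big].\]
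By \eqref{Phat}, the first part has norm at most $Cn^{-1/6}/s_l$. The second is conditionally centered, and its entries have standard deviation at most $Cs_l^{-3/2}$. This proves (ii). The conditional mean of the sum in (iii) is at most
\[\frac{C\rho_l\rho_m}n\sum_{i,j\in\cV}|\hat P_{l,ij}-P_{l,ij}|\le C\rho_l\rho_m\sqrt{\rho_l/\eta}\le Cn^{-1/3}s_ls_m.\]
This proves (iii), and Theorem \ref{thm1} follows.

\emph{Step 5: the variance under (C2+).} Now $\eta\to0$ and $\delta\to0$. Put $H_i^*=\sum_{j\ne i}g^*_{ij}W_jW_j^\top$, so that $n\rho\Sigma_i^*=R^{-1}(H_i^*)^{-1}R^{-1}$. By Step 1 and \eqref{Z}, uniformly in $i\in\cV$,
\[\|H_i-H_i^*\|+\|\tilde H_i-H_i^*\|\le\frac Cn\sum_{j\in\cV\setminus\{i\}}|g_{ij}-g^*_{ij}|+o(1).\]
By \eqref{g}, the average of the right side over $i$ tends to zero. All these matrices and their inverses are bounded, $\tilde R-R\to0$, and $|\cS|=o(n)$. So \eqref{Si} gives
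\[\frac1n\sum_{i=1}^n\|n\rho(\Sigma_i-\Sigma_i^*)\|\to0.\]
Since also $\|M_l-W_l\|_F\to0$ for all $l$, we get $\sigma^2=\sigma_*^2+o(s^{-2})$. Theorem \ref{thm2} follows as in Section \ref{secC1}. \qed

\subsection{Proof of Theorem \ref{thm3}}

Under $H_0$ we may choose the bases so that $W_l=W$ for all $l$. Write $w_i=\|W_i\|$ and $\nu=\sum_iw_i\to\infty$. Nodes with $w_i=0$ are isolated in all the models below, and we ignore them.

\emph{The prior.} Let $\xi_{m,i}$ be independent and uniform on $\{-1,1\}^K$. Define $\theta_l\in\mathbb R^{n\times K}$ and $P_l'$ by
\[\theta_{l,i}=\sqrt{\frac{2h}{\sigma_*}}\;\Sigma^*_{l,i}\sum_m(\Lambda^{1/2})_{lm}\xi_{m,i},\qquad P'_l=\rho_l(W+\theta_l)R_l(W+\theta_l)^\top.\]
By \eqref{orders} and $\sigma_*\asymp1/s$,
\begin{equation}\label{theta}
\|\theta_{l,i}\|\le\frac{Cw_i}{\sqrt{s_l}},\qquad |P'_{l,ij}-P_{l,ij}|\le\frac{C\rho_lw_iw_j}{\sqrt{s_l}}=o(P_{l,ij}).
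\end{equation}
Orthonormalizing $W+\theta_l$ gives parameters $W'_{l,i}=W_i+o(w_i)$, $\rho'_l=(1+o(1))\rho_l$ and $R_l'=R_l+o(1)$, uniformly in $\xi$. Thus $P'$ is a rank-$K$ model for large $n$, and $\sigma_*(P')=(1+o(1))\sigma_*$. If $P$ satisfies (C1+) or (C2+), so does $P'$, with $c_0/2$ or $2\kappa$ in place of $c_0$ or $\kappa$.

The projection $W_m'W_m'^\top$ fixes $W+\theta_m$ and is within $o(1)$ of $WW^\top$. Therefore
\begin{align*}
\dist^2(W_l',W_m')&=(1+o(1))\|(I-W_m'W_m'^\top)(\theta_l-\theta_m)\|_F^2\\
&=\|\theta_l-\theta_m\|_F^2-\|W^\top(\theta_l-\theta_m)\|_F^2+o(1/s).
\end{align*}
By \eqref{theta}, $\E\|W^\top\theta_l\|_F^2\le C\bar w^2/s$. The sum $\sum_{l<m}a_{lm}\|\theta_l-\theta_m\|_F^2=\sum_i\sum_{l,m}\Lambda_{lm}\theta_{l,i}^\top\theta_{m,i}$ has variance at most $C\bar w^2/s^2$. Its mean is
\[\frac{2h}{\sigma_*}\sum_i\sum_{l,m}\Lambda_{lm}^2\tr(\Sigma^*_{l,i}\Sigma^*_{m,i})=h\sigma_*.\]
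So $\Delta(P')/\sigma_*\to h$ in prior probability. Let $\mathcal A_n$ consist of the realizations with $|\Delta(P')/\sigma_*-h|\le\epsilon_n$, where $\epsilon_n\to0$ so slowly that $\mathcal A_n$ has prior probability tending to one. Write $\E_0$ for expectation under $P$ and $\E_1$ for expectation under the mixture, and let $\mathcal L$ be their likelihood ratio. Since $\inf_{P'\in\mathcal A_n}\E_{P'}\phi_n\le\E_1\phi_n+o(1)$, it suffices to bound $\E_1\phi_n$.

\emph{The second moment.} Let $\tilde\xi$ be an independent copy of $\xi$, and let it define $\tilde\theta$ and $\tilde P'$. Then
\[\E_0\mathcal L^2=\E\prod_{l}\prod_{i<j}\Big(1+\frac{(P'_{l,ij}-P_{l,ij})(\tilde P'_{l,ij}-P_{l,ij})}{v_{l,ij}}\Big)\le\E e^{\chi},\]
where $\chi=\sum_{i<j}\chi_{ij}$ and $\chi_{ij}$ is the sum over $l$ of the displayed fractions. Put $\zeta_i=(\xi_{m,i},\tilde\xi_{m,i})_{m\le L}$. The variable $\chi_{ij}$ is a centered function of $(\zeta_i,\zeta_j)$, and $|\chi_{ij}|\le Cw_iw_j/\nu$ by \eqref{orders} and \eqref{theta}. Since $\E[P'_{l,ij}-P_{l,ij}\mid\zeta_i]=\rho_l\theta_{l,i}^\top R_lW_j$,
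\[\E[\chi\mid\zeta_i]=\sum_l\theta_{l,i}^\top\mathcal I_{l,i}\tilde\theta_{l,i}.\]
These variables are independent, centered and bounded by $C\bar w\to0$. Their variances sum to
\[\frac{4h^2}{\sigma_*^2}\sum_i\sum_{l,m}\Lambda_{lm}^2\tr(\Sigma^*_{l,i}\Sigma^*_{m,i})=2h^2.\]
By the Hoeffding decomposition, the variance of $\chi-\sum_i\E[\chi\mid\zeta_i]$ is at most $\sum_{i<j}\E\chi_{ij}^2\le C/\nu^2\to0$. Lindeberg's theorem shows that $\chi$ converges in distribution to $N(0,2h^2)$. Changing $\zeta_i$ changes $\chi$ by at most $Cw_i$, and $\sum_iw_i^2=K$. So $\E e^{2\chi}\le C$ by the bounded differences inequality, and $e^\chi$ is uniformly integrable. Hence
\begin{equation}\label{second}
\limsup\E_0\mathcal L^2\le e^{h^2}.
\end{equation}
Part (a) follows, because $\E_1\phi_n-\E_0\phi_n=\E_0[(\mathcal L-1)\phi_n]\le\sqrt{(\E_0\mathcal L^2-1)\E_0\phi_n}$.

\emph{The sharp bound.} Assume (C1+) or (C2+). Theorems \ref{thm1} and \ref{thm2} apply to every sequence $P'\in\mathcal A_n$. So $T_n$ converges in distribution to $N(h,1)$ uniformly on $\mathcal A_n$, which proves the claim about the WDCT. The same limit holds under the mixture, while the limit under $P$ is $N(0,1)$. Any auxiliary randomness is included in the sample space, which does not change $\mathcal L$.

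Let $f(x)=e^{hx-h^2/2}$ and $f_b=\min\{f,b\}$, and let $\mathcal N$ be standard normal. Then $\E f(\mathcal N)^2=e^{h^2}$ and $\E_1f_b(T_n)\to\E[f(\mathcal N)f_b(\mathcal N)]$. By \eqref{second},
\begin{align*}
\limsup_n\E_0(\mathcal L-f_b(T_n))^2&=\limsup_n\big[\E_0\mathcal L^2-2\E_1f_b(T_n)+\E_0f_b(T_n)^2\big]\\
&\le\E(f(\mathcal N)-f_b(\mathcal N))^2.
\end{align*}
The right side tends to zero as $b\to\infty$. Hence $\mathcal L$ converges in distribution to $f(\mathcal N)$ under $P$, and it is uniformly integrable by \eqref{second}. With $k=f(t_\alpha)$,
\[\limsup\E_1\phi_n\le\limsup\big[k\E_0\phi_n+\E_0(\mathcal L-k)_+\big]\le k\alpha+\E(f(\mathcal N)-k)_+=\Phi(h-t_\alpha).\]
This proves (b). \qed

\subsection{Proof of Proposition \ref{prop}}

(a) Since $\sum_id_{l,i}^2=q_l+d_l$, the WDDT statistic can be written as
\[D_n=\frac2{\sigma_n}\sum_{l=2}^L\Big(1-\frac{G_{1l}}{\sqrt{q_1q_l}}\Big),\qquad \sigma_n^2=\frac{2(L-1)^2}{q_1}+\sum_{l=2}^L\Big(\frac2{q_l}+\frac4{\sqrt{q_1q_l}}\Big),\]
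with $G_{lm}$ from Construction 1. That test rejects when $|D_n|>t_{\alpha/2}$. By \eqref{qd}, $\sigma_n$ is of order $1/s$ in probability, and
\[G_{ll}/q_l=1+q_l/d_l^2=1+(1+o_P(1))\|W\|_1^{-2}.\]
By \eqref{pair} and $G_{1l}\ge0$, we have $G_{1l}/\sqrt{G_{11}G_{ll}}=1+O_P(1/s)$. Hence
\[D_n=O_P(1)-\frac{2(L-1)+o_P(1)}{\sigma_n\|W\|_1^2}.\]
As $s/\|W\|_1^2=\min_l\rho_l/\|W\|_1\to\infty$, it follows that $D_n\to-\infty$ in probability.

(b) We use the second moment calculation for sparse block models, as in \cite{MNS15}. Put $p=\rho/n$ and $P_{l,ij}=p(1+\tau_{l,i}\tau_{l,j}/2)$, with $\tau_l$ uniform on $\{-1,1\}^n$. In the first mixture all $\tau_l$ are equal, so $H_0$ holds. In the second they are independent, so $\dist^2(W_l,W_m)\to1$ in probability for $l\ne m$. With probability tending to one, the models of both mixtures lie in the stated class.

Compare each mixture with $L$ independent Erd\H{o}s--R\'enyi graphs of edge probability $p$. Put $b=L\rho/(4(1-p))$, and take $\rho$ small enough that $b<1/2$. A sum $\beta_n$ of $n$ independent random signs satisfies $\E\exp(b\beta_n^2/(2n))\le(1-b)^{-1/2}$. By the product formula in the preceding proof, the two likelihood ratios have second moments at most
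\[\E e^{b\beta_n^2/(2n)}\qquad\text{and}\qquad\big(\E e^{b\beta_n^2/(2Ln)}\big)^L.\]
Both are at most $(1-b)^{-1/2}$. The total variation distance between the two mixtures is therefore at most $C\sqrt b$, which is below $\epsilon/2$ for small $\rho$. \qed

\end{document}
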